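# Sweeping the Dual Tilt: $\tilde O(d\epsilon^{-3}+\epsilon^{-4})$ Queries for the Minimax Problem of Imbalanced Black-Box Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a $d$-dimensional prompt of a black-box language model for AUC leads to a stochastic nonconvex-concave minimax problem with a scalar dual variable. For this class, the convergence theorem of Zhang, Liu, Gu, and Chang (2025) gives an $\epsilon$-stationary point of the Moreau envelope after $O(d^2\epsilon^{-10})$ queries. The best first-order methods, run with finite differences, need $O(d\epsilon^{-6})$. We prove that $\tilde O(d\epsilon^{-3}+\epsilon^{-4})$ queries suffice, with high probability and under weaker assumptions than the original theorem. We also prove that every algorithm needs $\Omega(\epsilon^{-4})$ samples. The bound is therefore optimal up to logarithms when $d=O(1/\epsilon)$. For larger $d$ it equals, up to logarithms, the best known cost of zeroth-order smooth stochastic minimization. For objectives of the AUC form with dual condition number $\kappa$, the bound improves to $\tilde O(d\epsilon^{-3}+\min\{\kappa\epsilon^{-2},\epsilon^{-4}\})$, and the second term is again necessary. The method treats the error in the estimated dual slope as a linear tilt of the objective, steers this tilt across zero, and finds the crossing afterwards by binary search.

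## Introduction

When a large language model (LLM) is available only as a service, its prompt must be tuned from forward evaluations. A common approach optimizes a $d$-dimensional latent vector that is mapped linearly to the prompt (Sun et al. 2022). The natural measure of cost is the number of queries to the model.

For imbalanced data, Zhang et al. (2025) proposed tuning the prompt for AUC, written as a minimax problem with one dual variable. Their method, BPT-FZG, is stochastic gradient descent ascent with a zeroth-order estimate for the prompt. Their Theorem 1 and Corollary 1 apply whenever the sampled objectives are smooth, Lipschitz in the primal variable and concave in the dual variable. The prescribed primal step size is $\Theta(\epsilon^6/d)$, so their bound reaches $\epsilon^2$ after $\Theta(d\epsilon^{-8})$ iterations. With batches of size $\Theta(d\epsilon^{-2})$, the total is $O(d^2\epsilon^{-10})$ queries.

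Applying finite differences to a faster first-order method lowers this to $O(d\epsilon^{-6})$. Recent lower bounds indicate that methods designed for arbitrary dual dimension cannot improve the exponent $6$. One difficulty persists with a single dual variable. Stationarity of the value function requires the dual slope to accuracy $\epsilon^2$, and one such estimate already costs $\epsilon^{-4}$ samples.

In this paper we show that only logarithmically many estimates of this accuracy are needed. An error $\theta$ in the dual slope amounts to adding a linear function of slope $\theta$ to the objective. Our algorithm, Tilt Sweep, lowers $\theta$ whenever it makes a descent step, and raises $\theta$ only at points that are stationary for the tilted problem. Hence $\theta$ can cross zero from below only at a point that is nearly stationary for the true problem.

### Main Contributions

- We improve the convergence theorem of Zhang et al. (2025) to $\tilde O(d\epsilon^{-3}+\epsilon^{-4})$ queries (Theorem 1). The dependence on the dual variable may be any unknown smooth concave function, and no Lipschitz assumption is needed. Every evaluation is counted, and no sample is evaluated more than six times.
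- For objectives of the AUC form, the dual condition number enters only through an additive term that is independent of the dimension and, up to logarithms, of the initial gap (Theorem 2).
- We show that this additive term is necessary for all algorithms (Theorem 3).

| Method | Dependence on the dual variable | Queries |
|---|---|---|
| BPT-FZG (Zhang et al. 2025) | concave | $d^2\epsilon^{-10}$ |
| SAPD+, VR-SPDE † | concave | $d\epsilon^{-6}$ |
| Prox-linear (Zhang and Xiao 2022) † | affine plus a known term | $d\epsilon^{-3}+\epsilon^{-5}$ |
| **Theorem 1** | concave | $d\epsilon^{-3}+\epsilon^{-4}$ |
| VR-SPDE † | strongly concave | $d\kappa^{3/2}\epsilon^{-3}$ |
| **Theorem 2** | AUC form | $d\epsilon^{-3}+\min\{\kappa\epsilon^{-2},\epsilon^{-4}\}$ |
| **Theorem 3** (lower bound) | AUC form | $\min\{\kappa\epsilon^{-2},\epsilon^{-4}\}$ |

Table 1: Query complexity up to logarithms. Methods marked † are first-order methods, charged $O(d)$ queries per gradient. They also allow vector dual variables.

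## Related Works

### Nonconvex-Concave Minimax Optimization

Lin, Jin, and Jordan (2020) prove an $O(\epsilon^{-8})$ bound for stochastic gradient descent ascent. SAPD+ (Zhang, Aybat, and Gürbüzbalaban 2022) attains $O(\epsilon^{-6})$. The variance-reduced method VR-SPDE (Zhang et al. 2026) has the same exponent, and attains $O(\kappa^{3/2}\epsilon^{-3})$ under strong concavity. Its $O(\epsilon^{-4.5})$ bound concerns game stationarity, which is a different criterion. Wu, Gu, and Yang (2026) and Song and Xu (2026) prove $\Omega(\epsilon^{-6})$ lower bounds for zero-respecting algorithms, the latter under mean-square smoothness. Their instances have growing dual dimension, so they do not conflict with our result.

An objective that is affine in the dual variable up to a known term gives a convex-composite problem. There, Zhang and Xiao (2022) use $O(\epsilon^{-5})$ values and $O(\epsilon^{-3})$ Jacobians, in our normalization. The minimax form of AUC maximization is due to Ying, Wen, and Lyu (2016).

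### Zeroth-Order Methods and Variance Reduction

Fang et al. (2018) obtain $O(d\epsilon^{-3})$ function evaluations for minimization with smooth samples. If only the mean is smooth, $\Omega(d\epsilon^{-4})$ evaluations are necessary in high dimension (Xia and Yuan 2026).

Several of our tools are known. The binary-tree schedule for gradient differences follows Asi et al. (2021) and Arora et al. (2023). Bounding a variance by a suboptimality gap is the argument of Johnson and Zhang (2013), and the gradient bound for nonnegative smooth functions appears in Srebro, Sridharan, and Tewari (2010). The minimum-norm common descent direction (Fliege and Svaiter 2000), the median of means (Hsu and Sabato 2016) and noisy binary search (Karp and Kleinberg 2007) are standard. Areces, Duchi, and Sommers (2026) use random linear tilts in convex problems. Our tilt is steered, in the spirit of classical continuation methods. To our knowledge, the sweep, its four-point step and the nested dual windows in the gradient estimator are new.

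## Methodology

**Notations.** Let $n=d+2$ and $\mathcal A=[0,D]$. We write $\nabla$ for the gradient in $v\in\mathbb R^n$ and $\partial$ for the derivative in $\alpha\in\mathcal A$. Norms are Euclidean, and the variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$.

### Brief Review of the Minimax Problem

The problem is
$$\min_{v\in\mathbb R^n}\Phi(v),\qquad \Phi(v)=\max_{\alpha\in\mathcal A}f(v,\alpha),\qquad f(v,\alpha)=\mathbb E_\xi F(v,\alpha;\xi).\tag{1}$$
An algorithm may draw independent samples $\xi$. A *query* at $(v,\alpha,\xi)$ returns the two numbers $F(v,\alpha;\xi)$ and $\partial F(v,\alpha;\xi)$.

In prompt tuning, $v=[\mathbf z,a,b]$, where $\mathbf z\in\mathbb R^d$ is the latent prompt. Let $h$ be the score that the LLM gives to example $\xi$ under this prompt. Let $\mathbb I_\pm$ indicate the class of the example, and let $p$ be the probability of the positive class. Then
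$$F=(1-p)(h-a)^2\mathbb I_++p(h-b)^2\mathbb I_-+2\alpha\big(p(1-p)+ph\mathbb I_--(1-p)h\mathbb I_+\big)-p(1-p)\alpha^2,$$
and a query costs one call to the LLM. We say that $F$ has the *AUC form* if, for a known $\mu\ge0$,
$$F(v,\alpha;\xi)=F_0(v;\xi)+\alpha F_1(v;\xi)-\tfrac\mu2\alpha^2.\tag{2}$$
In the example above, $\mu=2p(1-p)$. Our main theorem does not assume (2).

### The Tilted Problem

For $\theta\in\mathbb R$, define
$$f_\theta(v,\alpha)=f(v,\alpha)+\theta(\alpha-D),\qquad \Psi(v,\theta)=\max_{\alpha\in\mathcal A}f_\theta(v,\alpha).$$
The function $\Psi$ is nonincreasing and $D$-Lipschitz in $\theta$.

The algorithm stores a point $v_t$, an anchor $\beta_t\in\mathcal A$, and a number $y_t$ that it treats as the dual slope at the anchor. These determine a tilt, a tilted slope and a tilted gap:
$$\theta_t=y_t-\partial f(v_t,\beta_t),\qquad S_t(\alpha)=\partial f(v_t,\alpha)+\theta_t,\qquad \Gamma_t(\alpha)=\Psi(v_t,\theta_t)-f_{\theta_t}(v_t,\alpha).$$
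The function $\Gamma_t$ is convex with minimum zero. The algorithm does not know $\theta_t$. It can still estimate $S_t$ cheaply, because $S_t(\alpha)=y_t+\mathbb E[\partial F(v_t,\alpha;\xi)-\partial F(v_t,\beta_t;\xi)]$ involves only a same-sample difference.

### Tilt Sweep with First and Zeroth-Order Information

Let $\ell$ and $\sigma$ be the constants in Assumptions 1 and 2 below. Set
$$\gamma=\frac{2^{-16}\epsilon^2}{\ell},\qquad r=\frac{8\gamma}\epsilon=\frac{2^{-13}\epsilon}\ell,\qquad s=2^{-10}\epsilon,\qquad \tau=\frac\gamma{32D},\qquad G=\sigma+\ell D.$$
The tilt tolerance is $\omega=\tau$ in general, and $\omega=\max\{\tau,\sqrt{\mu\gamma}/4\}$ in the variant for the AUC form.

The algorithm calls four subroutines. The Appendix implements them so that the following specifications hold with high probability.

- **Init** returns $(\beta_0,y_0)$ with $|\theta_0|\le\omega$ and $\Gamma_0(\beta_0)\le3\gamma$.
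- **Bracket** returns $x_1\le x_2\le x_3\le x_4$ in $\mathcal A$ with
$$\{\Gamma_t<\gamma\}\subseteq[x_2,x_3]\subseteq\{\Gamma_t\le2\gamma\},\qquad \{\Gamma_t<4\gamma\}\subseteq[x_1,x_4]\subseteq\{\Gamma_t\le5\gamma\}.\tag{3}$$
- **Grad** returns $g_1,\dots,g_4$ with $\|g_j-\nabla f(v_t,x_j)\|\le s$.
- **Incr** returns a number $\hat\zeta_t$ within $\tau$ of $\zeta_t=\partial f(v_{t+1},\beta_{t+1})-\partial f(v_t,\beta_t)$.

---

**Algorithm 1: Tilt Sweep**

**Input:** initial point $v_0$, accuracy $\epsilon$, failure probability $q$, and $\ell,\sigma,D$.

1. Call Init. Set a counter $k=0$.
2. For $t=0,1,2,\dots$:
   - Call Bracket and Grad. Let $g$ be the minimum-norm point of $\operatorname{conv}\{g_1,\dots,g_4\}$.
   - **Move**, if $\|g\|>\epsilon/8$. Choose $j\in\{2,3\}$ minimizing $\langle g_j,g\rangle$, and set
   $$v_{t+1}=v_t-\frac{\gamma g}{\langle g_j,g\rangle},\qquad \beta_{t+1}=x_j,\qquad c_t=-\tau,\qquad k\leftarrow k+2.$$
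   - **Pause**, otherwise. Record $t$. If $k=0$, leave the loop. If $k>0$, set
   $$v_{t+1}=v_t,\qquad \beta_{t+1}=x_2,\qquad c_t=2\tau,\qquad k\leftarrow k-1.$$
   - Call Incr and set $y_{t+1}=y_t+\hat\zeta_t+c_t$.
3. Place a lower marker at the first recorded time and an upper marker at the last. While some recorded time lies strictly between them, take a median such time $t$ and estimate $\theta_t$ to accuracy $\omega$ from fresh samples. If the estimate is at most $0$, move the lower marker to $t$. Otherwise move the upper marker to $t$.

**Output:** the point $\hat v=v_t$ at the lower marker.

---

## Convergence

We make the following assumptions.

**Assumption 1.** *At every $(v,\alpha)$, $\nabla F$ and $\partial F$ are unbiased for $\nabla f$ and $\partial f$, and each has variance at most $\sigma^2$.*

**Assumption 2.** *For every $\xi$, the joint gradient of $F(\cdot,\cdot;\xi)$ is $\ell$-Lipschitz on $\mathbb R^n\times\mathcal A$, and $F(v,\cdot;\xi)$ is concave for every $v$.*

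We also assume that $\Delta=\Phi(v_0)-\inf\Phi$ is finite.

**Remark 1.** These are Assumption 1, Assumption 2 and Remark 2 of Zhang et al. (2025), without their requirement that $F$ be $L$-Lipschitz in $v$. For prompt tuning, suppose that $h\in[0,1]$ has a uniformly bounded and Lipschitz gradient. Both assumptions then hold once the squares of $h-a$ and $h-b$ are continued linearly outside $[-1,1]$. This does not change the minimum over $(a,b)$, which is attained in $[0,1]^2$.

As a maximum of $\ell$-smooth functions, $\Phi$ is $\ell$-weakly convex. We use the same criterion as Zhang et al. (2025).

**Definition 1.** *Let $\Phi_{1/2\ell}(v)=\min_w\{\Phi(w)+\ell\|w-v\|^2\}$. A point $v$ is $\epsilon$-stationary if $\|\nabla\Phi_{1/2\ell}(v)\|\le\epsilon$.*

The minimizer $\hat w$ is unique, and $\nabla\Phi_{1/2\ell}(v)=2\ell(v-\hat w)$ is a subgradient of $\Phi$ at $\hat w$ (Davis and Drusvyatskiy 2019). Below, $\tilde O$ hides absolute constants and factors polylogarithmic in $1/q$, $\ell\Delta/\epsilon^2$ and $(G+|\partial f(v_0,0)|)/\epsilon$.

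**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\ell D$, $q\in(0,1)$ and $G=\sigma+\ell D$. With probability at least $1-q$, Algorithm 1 returns an $\epsilon$-stationary point after*
$$\tilde O\left(\frac{d\,G\,\ell\Delta}{\epsilon^3}+\frac{d\,G^2}{\epsilon^2}+\frac{\ell^2D^2(\sigma^2+\ell\Delta)}{\epsilon^4}\right)\tag{4}$$
*queries. Each sample is used in at most six queries.*

**Corollary 1.** *Suppose also that $F$ is $L$-Lipschitz in $v$, and that upper bounds on $\Delta$ and $|\partial f(v_0,0)|$ are known. With all parameters other than $d$ and $\epsilon$ fixed, a deterministic budget of $\tilde O(d\epsilon^{-3}+\epsilon^{-4})$ queries suffices for $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat v)\|^2\le\epsilon^2$.*

For the AUC form, the loop needs no queries beyond those of Grad. We read $1/0$ as $\infty$, and $\kappa=\ell/\mu$.

**Theorem 2.** *In the setting of Theorem 1, let $F$ have the form (2). Then the subroutines can be implemented so that (4) is replaced by*
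$$\tilde O\left(\frac{d\,G\,\ell\Delta}{\epsilon^3}+\frac{d\,G^2}{\epsilon^2}+\sigma^2\min\Big\{\frac{\ell^2D^2}{\epsilon^4},\frac{\kappa}{\epsilon^2}\Big\}\right).\tag{5}$$

**Theorem 3.** *Let $d\ge1$, $\sigma>0$, $0\le\mu\le\ell/4$ and $0<\epsilon\le\ell D/8$. There are two instances of the form (2), satisfying Assumptions 1 and 2 with $\Delta\le6\epsilon^2/\ell$, with the following property. If an algorithm draws at most $Q$ samples and returns an $\epsilon$-stationary point with probability at least $3/4$ on both instances, then*
$$Q\ge\frac{\sigma^2}{576}\min\Big\{\frac{\ell^2D^2}{\epsilon^4},\frac\kappa{\epsilon^2}\Big\}.$$
*This holds even if each sampled function is revealed in full. For $\mu=0$, the samples are $2\epsilon$-Lipschitz in $v$.*

**Remark 2.** For $d=O(1/\epsilon)$, Theorems 1 and 3 show that the query complexity is $\tilde\Theta(\epsilon^{-4})$. In this range, white-box access would save only logarithmic factors in the worst case. The last term of (5) matches Theorem 3 in every parameter, and the last term of (4) does so when $\ell\Delta=O(\sigma^2)$. For $d\ge1/\epsilon$, our bound is $\tilde O(d\epsilon^{-3})$, the rate of Fang et al. (2018) for the special case with no dual variable. We do not prove a matching lower bound in that range.

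The proofs are in the Appendix.

## Conclusion

For the problem class analyzed by Zhang et al. (2025), we reduced the query complexity to $\tilde O(d\epsilon^{-3}+\epsilon^{-4})$. Their bound is $O(d^2\epsilon^{-10})$, and the best bound implied by other work is $O(d\epsilon^{-6})$. In the new bound, the dimension multiplies only the cost of smooth minimization, and the maximization adds a dimension-free term with the optimal exponent. The results are theoretical: we have not optimized the constants and we report no experiments.

## Appendix

### Auxiliary Lemmas

**Lemma 1 (median of means).** *Let $X$ have variance $V$. From $m\lceil8\ln(1/\delta)\rceil$ independent copies, and without knowing $V$, one can compute $\hat X$ such that $\|\hat X-\mathbb EX\|\le6\sqrt{V/m}$ with probability at least $1-\delta$.*

*Proof.* Form $\lceil8\ln(1/\delta)\rceil$ block means of size $m$. Call a block mean good if it is within $\varrho=2\sqrt{V/m}$ of $\mathbb EX$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-\delta$. Among closed balls that are centered at a block mean and contain more than half of the block means, take a smallest one and return its center. Its radius is at most $2\varrho$ and it contains a good mean, so the error is at most $3\varrho$. ∎

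Every estimate in the algorithm uses Lemma 1 with fresh samples, and the $i$-th estimate uses $\delta=q/(2i^2)$. By conditioning on the past and taking a union bound, all estimates satisfy their error bounds with probability at least $1-q$. **The proofs of Theorems 1 and 2 take place on this event.** The number of estimates will be polynomial in the quantities whose logarithms $\tilde O$ hides. Hence accuracy $\eta$ under a variance bound $V$ costs $\tilde O(1+V/\eta^2)$ copies.

**Lemma 2 (bisection).** *Let $\psi$ be $\Lambda$-Lipschitz on $[x^-,x^+]$, and suppose that each evaluation of $\psi$ has error at most $\eta+|\psi|/2$. With $O(\log(2+\Lambda(x^+-x^-)/\eta))$ evaluations one can find $x$ such that*
$$\big(\psi(x)\le3\eta\ \text{ or }\ x=x^-\big)\quad\text{and}\quad\big(\psi(x)\ge-3\eta\ \text{ or }\ x=x^+\big).$$

*Proof.* Evaluate at the midpoint. If the result is at most $0$, move the left end there; this implies $\psi\le2\eta$ at that point. Otherwise move the right end there; this implies $\psi\ge-2\eta$. Do this at least once, and continue until the length is at most $\eta/\Lambda$. If the left end never moved, return it. The right end has then moved, so $\psi(x^-)\ge-3\eta$. Otherwise return the right end. It satisfies $\psi\le3\eta$, and it either equals $x^+$ or satisfies $\psi\ge-2\eta$. ∎

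The next two lemmas are the only places where concavity of the individual samples is used.

**Lemma 3.** *Let $\alpha=\lambda x+(1-\lambda)x'$ with $x,x'\in\mathcal A$ and $\lambda\in[0,1]$. Define*
$$H(v;\xi)=F(v,\alpha;\xi)-\lambda F(v,x;\xi)-(1-\lambda)F(v,x';\xi).$$
*Then $\|\nabla H\|^2\le4\ell H$. The same holds with $f$ in place of $F$.*

*Proof.* By concavity, $H\ge0$ on all of $\mathbb R^n$. Its gradient is $2\ell$-Lipschitz. Therefore $0\le H(v-\nabla H(v)/2\ell)\le H(v)-\|\nabla H(v)\|^2/4\ell$. ∎

**Lemma 4.** *For all $\alpha,\alpha'\in\mathcal A$,*
$$\mathbb E_\xi|\partial F(v_t,\alpha;\xi)-\partial F(v_t,\alpha';\xi)|^2\le4\ell\big(\Gamma_t(\alpha)+\Gamma_t(\alpha')\big).$$

*Proof.* Omit the arguments $v_t$ and $\xi$. Let $\alpha^*$ minimize $\Gamma_t$, and put $X=|\partial F(\alpha)-\partial F(\alpha^*)|\le\ell|\alpha-\alpha^*|$. By concavity, $F(\alpha^*)+\partial F(\alpha^*)(\alpha-\alpha^*)-F(\alpha)$ is the integral of $|\partial F(x)-\partial F(\alpha^*)|$ over the segment between $\alpha^*$ and $\alpha$. The integrand is at least $(X-\ell|x-\alpha|)_+$, so the integral is at least $X^2/2\ell$. Taking expectations and using the optimality of $\alpha^*$,
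$$\frac{\mathbb EX^2}{2\ell}\le\Gamma_t(\alpha)+S_t(\alpha^*)(\alpha-\alpha^*)\le\Gamma_t(\alpha).$$
The same bound holds for the corresponding variable $X'$ at $\alpha'$. Now use $(X+X')^2\le2X^2+2X'^2$. ∎

### Analysis of the Sweep

In this subsection we assume that the calls made so far meet their specifications. The minimum-norm point satisfies $\langle g_i,g\rangle\ge\|g\|^2$ for all $i$, so $\|v_{t+1}-v_t\|\le r$. Also $\theta_{t+1}-\theta_t=\hat\zeta_t-\zeta_t+c_t$, so
$$\theta_{t+1}-\theta_t\in[-2\tau,0]\ \text{ after a move},\qquad \theta_{t+1}-\theta_t\in[\tau,3\tau]\ \text{ after a pause}.\tag{6}$$

**Lemma 5 (one iteration).** *A move satisfies $\Psi(v_{t+1},\theta_t)\le\Psi(v_t,\theta_t)-3\gamma/4$. Every completed iteration satisfies $\Gamma_{t+1}(\beta_{t+1})\le3\gamma$.*

*Proof.* Consider a move. Write $u=v_{t+1}-v_t$, $M=\Psi(v_t,\theta_t)$ and $f^+(\alpha)=f_{\theta_t}(v_{t+1},\alpha)$. By construction,
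$$\langle g_i,u\rangle\le0\ \text{ for all } i,\qquad \langle g_i,u\rangle\le-\gamma\ \text{ for } i\in\{2,3\},\qquad \langle g_j,u\rangle=-\gamma.$$

Let $\alpha=\lambda x_i+(1-\lambda)x_{i+1}$ with $\lambda\in[0,1]$. By (3),
$$f(v_t,\alpha)-\lambda f(v_t,x_i)-(1-\lambda)f(v_t,x_{i+1})=\lambda\Gamma_t(x_i)+(1-\lambda)\Gamma_t(x_{i+1})-\Gamma_t(\alpha)\le5\gamma.$$
Lemma 3 then shows that $\nabla f(v_t,\alpha)$ is within $s+\sqrt{20\ell\gamma}$ of $\lambda g_i+(1-\lambda)g_{i+1}$. By smoothness,
$$\big|f^+(\alpha)-M+\Gamma_t(\alpha)-\langle\lambda g_i+(1-\lambda)g_{i+1},u\rangle\big|\le r\Big(s+\sqrt{20\ell\gamma}+\frac{\ell r}2\Big)\le\frac\gamma4.\tag{7}$$
The last step uses $8(2^{-10}+2^{-8}\sqrt{20}+2^{-14})<1/4$.

On $[x_2,x_3]$, the inner product in (7) is at most $-\gamma$. On the rest of $[x_1,x_4]$, it is at most $0$ and $\Gamma_t\ge\gamma$. Hence $f^+\le M-3\gamma/4$ on $[x_1,x_4]$.

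At $x_j$, inequality (7) gives $f^+(x_j)\ge M-13\gamma/4$. If $x_1>0$, then $\Gamma_t(x_1)\ge4\gamma$ by (3) and continuity, so $f^+(x_1)\le M-15\gamma/4<f^+(x_j)$. Concavity now gives $f^+\le f^+(x_1)$ on $[0,x_1]$. The interval $[x_4,D]$ is symmetric. This proves the first claim.

After a move, the gap of $\beta_{t+1}=x_j$ at $(v_{t+1},\theta_t)$ is therefore at most $13\gamma/4-3\gamma/4=5\gamma/2$. After a pause it is at most $2\gamma$ by (3). Replacing $\theta_t$ with $\theta_{t+1}$ changes every gap by at most $3\tau D<\gamma/2$. ∎

**Lemma 6 (length and crossing).** *The loop ends at an iteration $T\le6(\Delta+\omega D)/\gamma$. Step 3 returns a pause time $t$ with $|\theta_t|\le4\omega$, using $\tilde O(1+\sigma^2/\omega^2)$ queries.*

*Proof.* Suppose that iteration $t$ is reached after $N$ moves and $P$ pauses. The counter equals $2N-P$ and is nonnegative. By Lemma 5 and (6), each move decreases $\Psi(v_t,\theta_t)$ by at least $3\gamma/4-2\tau D$. A pause does not increase it, because $\Psi$ is nonincreasing in $\theta$. Moreover, $\theta_t\le\theta_0+3\tau P\le\theta_0+6\tau N$. Therefore
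$$\Psi(v_t,\theta_0)-6\tau DN\le\Psi(v_t,\theta_t)\le\Psi(v_0,\theta_0)-N\big(\tfrac34\gamma-2\tau D\big).$$
The difference $\Psi(\cdot,\theta_0)-\Phi$ takes values in an interval of length $|\theta_0|D$, and $8\tau D=\gamma/4$. It follows that $N\gamma/2\le\Delta+\omega D$. Since $t\le3N$, this bounds $T$.

Only moves precede the first pause, so the tilt there is at most $\theta_0\le\omega$. At the last pause we have $P=2N$, so $\theta_T\ge\theta_0+\tau P-2\tau N\ge-\omega$. Step 3 thus keeps $\theta\le\omega$ at the lower marker and $\theta\ge-\omega$ at the upper marker. When it ends, the markers are equal or are consecutive pauses. By (6), the tilt rises by at most $3\tau\le3\omega$ from one pause to the next. The tilt at the lower marker is therefore in $[-4\omega,\omega]$.

Step 3 makes $O(\log(2+T))$ estimates of $\partial f(v_t,\beta_t)$, each from a variable of variance at most $\sigma^2$. ∎

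**Lemma 7 (stationarity).** *If $t$ is a pause and $|\theta_t|\le4\omega$, then $v_t$ is $\epsilon$-stationary.*

*Proof.* We first show that $\Phi(v_t)-f(v_t,x_j)\le11\gamma$ for every $j$. For every $\alpha$,
$$f(v_t,\alpha)-f(v_t,x_j)=\Gamma_t(x_j)-\Gamma_t(\alpha)-\theta_t(\alpha-x_j).$$
If $\omega=\tau$, this is at most $5\gamma+4\tau D\le11\gamma$. Otherwise (2) holds with $\mu>0$, and $\theta_t^2\le\mu\gamma$. Let $\alpha^*$ minimize $\Gamma_t$. Then $\Gamma_t(x)\ge\frac\mu2(x-\alpha^*)^2$, so $|\theta_t||x-\alpha^*|\le\Gamma_t(x)+\theta_t^2/2\mu$. Applying this at $x=\alpha$ and $x=x_j$ bounds the display by $2\Gamma_t(x_j)+\gamma\le11\gamma$.

Write $g=\sum_j\lambda_jg_j$ as a convex combination. Then $\|\sum_j\lambda_j\nabla f(v_t,x_j)\|\le e$, where $e=\epsilon/8+s$. Let $\hat w$ be the proximal point of $v_t$ and put $\varrho=\|\hat w-v_t\|$. By smoothness,
$$\Phi(v_t)-\ell\varrho^2\ge\Phi(\hat w)\ge\sum_j\lambda_jf(\hat w,x_j)\ge\Phi(v_t)-11\gamma-e\varrho-\frac\ell2\varrho^2.$$
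Thus $\varrho\le2e/\ell+\sqrt{22\gamma/\ell}$, and $\|\nabla\Phi_{1/2\ell}(v_t)\|=2\ell\varrho\le4e+2\sqrt{22\ell\gamma}<\epsilon$. ∎

### The Dual Subroutines

**Lemma 8.** *With $\omega=\tau$, Init can be implemented with $\tilde O(1+\sigma^2/\tau^2)$ queries.*

*Proof.* Apply Lemma 2 to $-\partial f(v_0,\cdot)$ on $\mathcal A$, using estimates of accuracy $\tau$. By concavity, the output $\beta_0$ satisfies $\Phi(v_0)-f(v_0,\beta_0)\le3\tau D$. Let $y_0$ estimate $\partial f(v_0,\beta_0)$ to accuracy $\tau$. Then $|\theta_0|\le\tau$ and $\Gamma_0(\beta_0)\le4\tau D\le3\gamma$. ∎

At iteration $t$, define
$$Z_\alpha=\partial F(v_t,\alpha;\xi)-\partial F(v_t,\beta_t;\xi),\qquad R_t(\alpha)=\mathbb EZ_\alpha.$$
If $\Gamma_t(\beta_t)\le3\gamma$, then Lemma 4 gives
$$\mathbb EZ_\alpha^2\le4\ell\big(\Gamma_t(\alpha)+3\gamma\big).\tag{8}$$

**Lemma 9.** *If $\Gamma_t(\beta_t)\le3\gamma$, then Bracket and Incr at iteration $t$ can be implemented with $\tilde O(\ell^2D^2/\epsilon^2)$ queries. Moreover,*
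$$|R_t(x_j)|\le\epsilon\ \text{ for all } j,\qquad \sup_{\alpha\in\mathcal A}|R_{t+1}(\alpha)-R_t(\alpha)|\le\epsilon.\tag{9}$$

*Proof. Estimating slopes and values.* Put
$$V_\alpha=F(v_t,\alpha;\xi)-F(v_t,\beta_t;\xi)-(\alpha-\beta_t)\,\partial F(v_t,\beta_t;\xi)=\int_{\beta_t}^\alpha Z_x\,dx.$$
Then
$$S_t(\alpha)=y_t+\mathbb EZ_\alpha,\qquad \varphi(\alpha):=\Gamma_t(\beta_t)-\Gamma_t(\alpha)=y_t(\alpha-\beta_t)+\mathbb EV_\alpha.$$
A copy of $Z_\alpha$ or $V_\alpha$ costs two queries. By convexity, $\Gamma_t\le\Gamma_t(\alpha)+3\gamma$ between $\beta_t$ and $\alpha$. So (8) bounds both $D^2\mathbb EZ_\alpha^2$ and $\mathbb EV_\alpha^2$ by $4\ell D^2(\Gamma_t(\alpha)+6\gamma)$.

Use Lemma 1 with $m=\lceil10^7\ell D^2/\gamma\rceil=O(\ell^2D^2/\epsilon^2)$. At any requested $\alpha$, it gives estimates with
$$D|\hat S(\alpha)-S_t(\alpha)|\le\frac{\Gamma_t(\alpha)+\gamma}{100},\qquad |\hat\varphi(\alpha)-\varphi(\alpha)|\le\frac{\Gamma_t(\alpha)+\gamma}{100}.\tag{10}$$

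*Bracket.* Concavity gives $\Gamma_t(\alpha)\le D|S_t(\alpha)|$. Hence Lemma 2 applies to $-S_t$ with $\eta=\gamma/(100D)$. It returns a point $\alpha^\circ$ with $\Gamma_t(\alpha^\circ)\le0.03\gamma$. By (10), $\hat\varphi(\alpha^\circ)-\hat\varphi(\alpha)$ estimates $\Gamma_t(\alpha)$ with error at most $0.051\gamma+\Gamma_t(\alpha)/100$.

For each level $\chi\in\{1.5\gamma,\,4.5\gamma\}$, this error is at most $\gamma/10+|\Gamma_t(\alpha)-\chi|/2$. Apply Lemma 2 to $\Gamma_t-\chi$ on $[\alpha^\circ,D]$, and apply its mirror image on $[0,\alpha^\circ]$. Each of the two outputs has $\Gamma_t\le\chi+0.3\gamma$. Each either has $\Gamma_t\ge\chi-0.3\gamma$ or is the end of $\mathcal A$ on its side. By convexity, $\Gamma_t\le\chi+0.3\gamma$ between the outputs and $\Gamma_t\ge\chi-0.3\gamma$ outside them. The two levels give the two intervals in (3). By (8), $|R_t(x_j)|\le\sqrt{32\ell\gamma}\le\epsilon$.

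*Incr.* The variable $\partial F(v_{t+1},\beta_{t+1};\xi)-\partial F(v_t,\beta_t;\xi)$ has mean $\zeta_t$ and differs from $Z_{\beta_{t+1}}$ by at most $\ell r$. Since $\Gamma_t(\beta_{t+1})\le2\gamma$, inequality (8) bounds its root mean square by $\ell r+\sqrt{20\ell\gamma}\le\epsilon/2$. Accuracy $\tau$ therefore costs $\tilde O(\epsilon^2/\tau^2)=\tilde O(\ell^2D^2/\epsilon^2)$ queries. The same bound gives $|\zeta_t|\le\epsilon/2$, so $|R_{t+1}-R_t|\le\ell r+|\zeta_t|\le\epsilon$.

*Number of evaluations.* The bisections use the known Lipschitz constants $\ell$ for $S_t$ and $|y_t|+\ell D$ for $\Gamma_t$. Each earlier iteration changed $y$ by at most $\epsilon/2+3\tau\le\epsilon$. Thus $|y_t|\le|\partial f(v_0,0)|+\ell D+(t+1)\epsilon$, and by Lemma 6 each bisection makes $\tilde O(1)$ evaluations. ∎

### The Zeroth-Order Subroutine

The points $x_j$ can jump by a distance of order $D$ in one iteration, so the usual variance bound for recursive gradient estimators is too weak. By (9), however, they move slowly when position is measured by the dual slope. Lemma 3 converts this into a variance bound.

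**Lemma 10.** *Suppose that (9) holds along the run. Then all calls to Grad in iterations $0,\dots,T$ can be implemented with a total of*
$$\tilde O\left(\frac{nG}\epsilon\Big(\frac G\epsilon+T\Big)+(T+1)\frac{\ell^2D^2}{\epsilon^2}\right)$$
*queries.*

*Proof. The tree.* Let $K=\lceil\log_2(G/\epsilon)\rceil$, $W=2^K$ and $w_t=\gcd(t,W)$, so that $w_0=W$ and $G\le W\epsilon\le2G$. Call $t$ a root if $w_t=W$. Otherwise its parent is $\pi(t)=t-w_t$, and $w_{\pi(t)}\ge2w_t$. Every index has depth at most $K$ and at most $K$ children. At most $T/2^i$ indices in $\{1,\dots,T\}$ have $w_t=2^i$, so
$$\sum_{t=0}^Tw_t\le W+(K+1)T.\tag{11}$$

*The windows.* At iteration $t$ we compute a closed interval $J_t\subseteq\mathcal A$ with
$$\{|R_t|\le2w_t\epsilon\}\subseteq J_t\subseteq\{|R_t|\le3w_t\epsilon\}.\tag{12}$$
The function $|R_t|$ is $\ell$-Lipschitz, vanishes at $\beta_t$, and is monotone on each side of $\beta_t$. So it suffices to apply Lemma 2 with $\eta=\epsilon/10$ to $|R_t|-2.5w_t\epsilon$ on $[\beta_t,D]$, and its mirror image on $[0,\beta_t]$. Since $|Z_\alpha|\le\ell D$, this costs $\tilde O(\ell^2D^2/\epsilon^2)$ queries.

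By (9), the four bracket points of iteration $t$ lie in $J_t$. If $t$ is not a root, then on $J_t$ we have $|R_{\pi(t)}|\le3w_t\epsilon+w_t\epsilon\le2w_{\pi(t)}\epsilon$. Hence $J_t\subseteq J_{\pi(t)}$.

*Corrections.* Write $J_t=[x,x']$. Let $\alpha=\lambda x+(1-\lambda)x'\in J_t$ and $\|v-v_t\|\le w_tr$. The *correction from $t$ to $(v,\alpha)$* is the mean of
$$Y(\xi)=\nabla F(v,\alpha;\xi)-\lambda\nabla F(v_t,x;\xi)-(1-\lambda)\nabla F(v_t,x';\xi).$$
With $H$ as in Lemma 3, $\|Y\|\le\ell w_tr+\|\nabla H(v_t;\xi)\|$. The tangent inequalities at $x$ and $x'$, together with (12), give
$$\mathbb EH(v_t;\xi)\le\lambda(1-\lambda)(x'-x)\big(R_t(x)-R_t(x')\big)\le\tfrac32Dw_t\epsilon.$$
Lemma 3 then yields
$$\mathbb E\|Y\|^2\le2w_t^2\epsilon^2+12\ell Dw_t\epsilon\le16Gw_t\epsilon.\tag{13}$$

*Estimating a correction from function values.* The vector $Y$ is the gradient at $u=0$ of the $2\ell$-smooth function
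$$U(u;\xi)=F(v+u,\alpha;\xi)-\lambda F(v_t+u,x;\xi)-(1-\lambda)F(v_t+u,x';\xi).$$
Let $s'=s/(K+2)$ and $\rho=s'/(2\ell\sqrt n)$. Draw independent samples $\xi_1,\dots,\xi_n$ and set
$$\tilde Y_i=\frac{U(\rho e_i;\xi_i)-U(0;\xi_i)}\rho,\qquad i=1,\dots,n,$$
where $e_i$ is the $i$-th coordinate vector. This costs six queries per sample.

Each $\tilde Y_i$ is within $\ell\rho$ of $Y_i(\xi_i)$. So $\tilde Y$ is within $s'/2$ of the vector $(Y_i(\xi_i))_i$, which has the same mean and variance as $Y$. Thus $\tilde Y$ has bias at most $s'/2$ and variance at most $32Gw_t\epsilon+s'^2/2$. By Lemma 1, a correction from $t$ can be estimated to accuracy $s'$ with $\tilde O(nGw_t/\epsilon)$ queries.

At a root $t$ we have $\sigma^2\le Gw_t\epsilon$. The same procedure with $U(u;\xi)=F(v_t+u,\alpha;\xi)$ therefore estimates $\nabla f(v_t,\alpha)$ itself to accuracy $s'$, within the same cost bound.

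*The estimator.* At iteration $t$ we store an affine map $A_t:J_t\to\mathbb R^n$, defined by its values at the two endpoints $\alpha$ of $J_t$.

- If $t$ is a root, $A_t(\alpha)$ is the direct estimate of $\nabla f(v_t,\alpha)$.
- Otherwise, $A_t(\alpha)$ is $A_{\pi(t)}(\alpha)$ plus the estimated correction from $\pi(t)$ to $(v_t,\alpha)$. This correction is defined because $J_t\subseteq J_{\pi(t)}$ and $\|v_t-v_{\pi(t)}\|\le w_tr\le w_{\pi(t)}r$.

The value $A_{\pi(t)}(\alpha)$ is a convex combination of the parent's endpoint values, with the weights used in $Y$. So the error at the endpoints grows by at most $s'$ per generation, and never exceeds $(K+1)s'$. Finally, let $g_j$ be $A_t(x_j)$ plus the estimated correction from $t$ to $(v_t,x_j)$. Its error is at most $(K+2)s'=s$.

Each index $t$ accounts for at most $2K+6$ estimates, each of cost $\tilde O(nGw_t/\epsilon)$. Summing with (11) and adding the cost of the windows proves the lemma. ∎

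### Proof of Theorem 1 and Corollary 1

We argue by induction on $t$. Lemma 8 gives $\Gamma_0(\beta_0)\le3\gamma$. Suppose that all earlier calls met their specifications and that $\Gamma_t(\beta_t)\le3\gamma$. Lemma 9 shows that Bracket is correct at iteration $t$. Lemma 10 shows that Grad is correct, since it uses the second inequality in (9) only for earlier iterations. If the loop continues, Lemma 9 shows that Incr is correct, and Lemma 5 gives $\Gamma_{t+1}(\beta_{t+1})\le3\gamma$.

Lemmas 6 and 7 now show that the output is $\epsilon$-stationary and that $T=O(1+\ell\Delta/\epsilon^2)$. By Lemmas 6, 8, 9 and 10, the number of queries is
$$\tilde O\left(\frac{nG}\epsilon\Big(\frac G\epsilon+T\Big)+(T+1)\frac{\ell^2D^2}{\epsilon^2}+\frac{\sigma^2}{\tau^2}\right).$$
Since $\tau=2^{-21}\epsilon^2/(\ell D)$ and $\epsilon\le\ell D\le G$, this is (4). ∎

For Corollary 1, run the algorithm with accuracy $\epsilon/2$ and $q=\min\{1/2,\epsilon^2/(2L^2)\}$. Return $v_0$ if the query bound is exceeded or a step is undefined. Since $\Phi$ is $L$-Lipschitz, $\|\nabla\Phi_{1/2\ell}\|\le L$ everywhere. The expected squared norm is therefore at most $\epsilon^2/4+qL^2\le\epsilon^2$. ∎

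### Proof of Theorem 2

Let $\bar F_1=\mathbb EF_1$. Lemmas 5–7 rely only on the four specifications, which we now meet at lower cost.

*Init.* Let $\hat y$ estimate $\bar F_1(v_0)=\partial f(v_0,0)$ to accuracy $\omega$. Let $\beta_0$ maximize $\hat y\alpha-\mu\alpha^2/2$ over $\mathcal A$, and set $y_0=\hat y-\mu\beta_0$. Then $\theta_0=\hat y-\bar F_1(v_0)$ and $\Gamma_0(\beta_0)=0$.

*Bracket.* The slope $S_t(\alpha)=y_t-\mu(\alpha-\beta_t)$ is known exactly, and hence so is $\Gamma_t$. Return the endpoints of $\{\Gamma_t\le2\gamma\}$ and $\{\Gamma_t\le5\gamma\}$.

*Grad.* Use the estimator of Lemma 10 with $J_t=\mathcal A$ for all $t$. Under (2), $H$ does not depend on $v$. Thus $\nabla H=0$, inequality (13) still holds, and no windows need to be computed.

*Incr.* Return
$$\hat\zeta_t=\frac{\langle A_t(D)-A_t(0),\,v_{t+1}-v_t\rangle}D-\mu(\beta_{t+1}-\beta_t).$$
The gradient $\nabla\bar F_1=(\nabla f(\cdot,D)-\nabla f(\cdot,0))/D$ is $(2\ell/D)$-Lipschitz. Therefore
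$$|\hat\zeta_t-\zeta_t|\le\frac{2sr+\ell r^2}D=\frac{(2^{-6}+2^{-10})\gamma}D\le\tau.$$

Assumption 2 implies $\mu\le\ell$, so $\omega D/\gamma=O(\ell D/\epsilon)$. Lemma 6 then gives $T=O(\ell\Delta/\epsilon^2+G/\epsilon)$. The total cost is
$$\tilde O\left(\frac{nG}\epsilon\Big(\frac G\epsilon+T\Big)+\frac{\sigma^2}{\omega^2}\right),$$
which is (5). ∎

### Proof of Theorem 3

We use Le Cam's two-point method. Let $c=\max\{4\epsilon/D,\sqrt{\ell\mu}\}\le\ell/2$ and $\nu=3\epsilon c/\ell$. Write $\bar\alpha=\alpha-D/2$, and let $v^{(1)}$ be the first coordinate of $v$. The two instances have $v_0=0$ and
$$F(v,\alpha;\xi)=\bar\alpha\,(cv^{(1)}-\xi)-\tfrac\mu2\bar\alpha^2,\qquad \xi\sim\mathcal N(\pm\nu,\sigma^2).$$
They have the form (2) and satisfy Assumption 1. The Hessian has norm at most $c+\mu\le\ell$, so Assumption 2 holds. The Lipschitz constant in $v$ is $cD/2$, which equals $2\epsilon$ when $\mu=0$. Also $\Phi_\pm\ge0$ and $\Phi_\pm(0)\le\min\{D\nu/2,\ \nu^2/2\mu\}\le6\epsilon^2/\ell$.

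The problem defining the Moreau envelope is convex-concave with a compact dual domain, so we may exchange the minimum and the maximum. This gives
$$(\Phi_\pm)_{1/2\ell}(v)=\max_{|\bar\alpha|\le D/2}\Big\{\bar\alpha(cv^{(1)}\mp\nu)-\tfrac12\Big(\mu+\frac{c^2}{2\ell}\Big)\bar\alpha^2\Big\},$$
and therefore
$$\|\nabla(\Phi_\pm)_{1/2\ell}(v)\|=c\,\min\Big\{\frac D2,\ \frac{|cv^{(1)}\mp\nu|}{\mu+c^2/2\ell}\Big\}.$$
Since $\mu\le c^2/\ell$ and $cD\ge4\epsilon$, this norm is at least $2\epsilon$ whenever $|cv^{(1)}\mp\nu|\ge\nu$. An $\epsilon$-stationary point must thus have $v^{(1)}>0$ in the first instance and $v^{(1)}<0$ in the second.

If the algorithm succeeds with probability at least $3/4$ on both instances, the two laws of the $Q$ samples are at total variation distance at least $1/2$. Their Kullback–Leibler divergence is $2Q\nu^2/\sigma^2$, and Pinsker's inequality requires it to be at least $1/2$. Hence
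$$Q\ge\frac{\sigma^2}{4\nu^2}=\frac{\sigma^2\ell^2}{36\,\epsilon^2c^2}\ge\frac{\sigma^2}{576}\min\Big\{\frac{\ell^2D^2}{\epsilon^4},\frac\kappa{\epsilon^2}\Big\}.\qquad∎$$
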